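# Optimal Rates for the Knowledge Gradient with a Squared Exponential Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** The knowledge gradient (KG) is the one-step Bayes optimal rule for maximizing a function from noisy evaluations. On continuous domains it is known to be consistent, and its rate of convergence is a long-standing question. We determine the exponent of this rate for the squared exponential prior on an interval. After $n$ evaluations, the Bayesian simple regret of KG is $n^{-1+o(1)}$, and its worst-case regret over the unit ball of the reproducing kernel Hilbert space is $n^{-1/2+o(1)}$. No policy has a better exponent in either setting. The bounds hold for the unmodified rule, without forced exploration or a submodularity assumption. The main step shows that greedily learning the slope of the function at one point forces the learner to learn the function everywhere.

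## 1 Introduction

In *Bayesian optimization*, a learner searches for the maximum of an unknown function and uses a Gaussian process posterior to decide where to evaluate it. The *knowledge gradient* chooses the evaluation that would be optimal if it were the last one (Gupta and Miescke, 1996; Frazier et al., 2008, 2009; Scott et al., 2011). It is widely used with noisy observations and has no exploration parameter. For the same reason, the usual regret analysis does not apply, since nothing in the rule rewards uncertainty for its own sake.

**Noisy Bayesian Optimization.** Let $\mathcal X=[-R,R]$ and let $f$ be a centered Gaussian process with the *squared exponential* covariance $k(x,y)=e^{-(x-y)^2/2}$. Any interval, length scale and amplitude reduce to this case by rescaling. In round $t=0,\dots,n-1$, the learner chooses $z_t\in\mathcal X$ and observes $f(z_t)+\xi_t$, where the $\xi_t\sim\mathcal N(0,\rho^2)$ are independent. Let $\mathcal F_t$ be the history before the observation of round $t$. Let $\mu_t$, $k_t$ and $\sigma_t^2$ be the corresponding posterior mean, covariance and variance. The *leader* $\hat x_t$ is a maximizer of $\mu_t$, and the *Bayesian simple regret* is
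$$r_n=\mathbb E\big[\max f-f(\hat x_n)\big].$$
When the same policy is run on a fixed function $f$, we denote the expected simple regret by $r_n(f)$.

**The Knowledge Gradient.** The value of an evaluation at $z$ is
$$\mathrm{KG}_t(z)=\mathbb E\big[\max\mu_{t+1}-\max\mu_t\,\big|\,\mathcal F_t,\ z_t=z\big].$$
We fix $\alpha\in(0,1]$ and call a policy a *KG policy* if $\mathrm{KG}_t(z_t)\ge\alpha\max_z\mathrm{KG}_t(z)$ in every round. The exact rule has $\alpha=1$.

**Our Contributions.** We prove that every KG policy satisfies $r_n\le n^{-1+O(1/\log\log n)}$. We also prove $r_n(f)\le n^{-1/2+O(1/\log\log n)}$, uniformly over the unit ball of the reproducing kernel Hilbert space (RKHS). Lower bounds show that both exponents are optimal among all policies. To our knowledge, these are the first polynomial rates for KG with noisy observations on a continuous domain.

The difficulty is that KG values only those alternatives that could overtake the leader after a single observation. An interior leader always has such alternatives next to it, so KG may spend nearly all of its budget on refining a local maximum. We show that, for this kernel, the refinement itself explores the whole interval. The argument uses that the domain is one-dimensional, and we do not settle higher dimensions.

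**Related work.** Bect et al. (2019) prove that KG is consistent for Gaussian processes with continuous paths, and they name convergence rates as the missing part of the theory. Frazier (2018) also lists rates for practical acquisition rules among the open problems of the field. For finitely many independent arms, Ryzhov (2016) finds the limiting allocation of KG and Li and Gao (2022) give finite-time bounds. The guarantee of Wang and Powell (2018) assumes that the value of information is submodular, which fails in general (Frazier and Powell, 2010). Guarantees for one-step lookahead methods are also the subject of recent work by Takeno (2026).

Rules that explore explicitly attain the worst-case rate $n^{-1/2}$ up to logarithms (Srinivas et al., 2010; Vakili et al., 2021), and a matching lower bound is due to Scarlett et al. (2017). Without noise, Yarotsky (2013) analyzes expected improvement for the univariate squared exponential kernel. Optimal designs for the slope of a polynomial are classical (Murty and Studden, 1972), whereas our Lemma 5 concerns arbitrary designs.

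We borrow several techniques. Lemma 3 adapts the alignment inequality of Kirschner et al. (2020), which bounds the variance of a gap through the observation best aligned with it. The division into epochs and the mixture martingale follow Abbasi-Yadkori et al. (2011). Lemma 6 is a local time estimate in the spirit of Tanaka's formula, built on the universal barrier of Nesterov and Nemirovskii (1994).

**Notation.** Maxima and $\|\cdot\|_\infty$ are over $\mathcal X$ unless stated otherwise. Let $w(y)=e^{-y^2/2}$. The RKHS $\mathcal H$ consists of the functions $h=w\sum_j a_jy^j$ with $\|h\|_{\mathcal H}^2=\sum_j j!\,a_j^2<\infty$ (Steinwart et al., 2006). Correspondingly, $f=w\sum_j\zeta_jy^j/\sqrt{j!}$ with independent standard normal $\zeta_j$. We write $\mathbb E_t$, $\mathrm{Var}_t$ and $\mathrm{Cov}_t$ for conditioning on $\mathcal F_t$. The variable $Z$ is standard normal and $\bar\Phi(r)=\mathbb P(Z\ge r)$. Finally, we set
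$$L=n^{1/\log\log n},$$
and write $A\preceq B$ or $B\succeq A$ if $A\le L^CB$. Every fixed power of $\log n$ is $o(L)$.

**Assumptions.** The noise level $\rho$ is positive. The constants $c,C>0$ depend only on $R,\rho,\alpha$ and may change between occurrences. The horizon $n$ is larger than such a constant. It enters only the analysis and is not known to the policy.

## 2 The Knowledge Gradient for the Squared Exponential Prior

The posterior mean evolves as
$$\mu_{t+1}=\mu_t+Z_t\,\frac{k_t(\cdot,z_t)}{\sqrt{\rho^2+\sigma_t^2(z_t)}},$$
where $Z_t$ is standard normal given $\mathcal F_t$. Define the *gap* $\Delta_t(x)=\mu_t(\hat x_t)-\mu_t(x)$ and
$$s_t(x,z)=\frac{k_t(x,z)-k_t(\hat x_t,z)}{\sqrt{\rho^2+\sigma_t^2(z)}},\qquad S_t(x)=\max_z|s_t(x,z)|\le2 .$$
Then
$$\mathrm{KG}_t(z)=\mathbb E_Z\max_x\big(Zs_t(x,z)-\Delta_t(x)\big).\tag{1}$$

The covariance $k_t$ is the reproducing kernel of $\mathcal H$ for the inner product
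$$\langle g,h\rangle_t=\langle g,h\rangle_{\mathcal H}+\int gh\,d\lambda_t,\qquad\lambda_t=\rho^{-2}\sum_{s<t}\delta_{z_s}.$$
For $x\ne x'$, let $h[x,x']=(h(x)-h(x'))/(x-x')$ be the slope of $h$. We associate with the pair $x,x'$ the quantities
$$g(z)=\mathrm{Cov}_t\big(f[x,x'],f(z)\big),\qquad V=\mathrm{Var}_t\,f[x,x']\le1 .$$
The reproducing property gives
$$\langle g,h\rangle_t=h[x,x']\quad(h\in\mathcal H),\qquad V=\|g\|_t^2=g[x,x']=\sup_{\|h\|_t\le1}h[x,x']^2 .\tag{2}$$
When $x'=\hat x_t$, we write $g_x$ and $V_x$. Note that $|s_t(x,z)|$ and $|x-\hat x_t|\,|g_x(z)|$ agree up to constant factors.

For every design, the total information gain satisfies (Srinivas et al., 2010, Lemma 5.3 and Theorem 5)
$$\sum_{t<n}\log\big(1+\sigma_t^2(z_t)/\rho^2\big)\le\gamma_n:=C\log^2n .\tag{3}$$

Let $D$ be the least integer with $D!\ge n^{20}$. Then $D=O(\log n/\log\log n)$, so $C^D\preceq1$. For $h=w\sum_ja_jy^j$, let $Th=w\sum_{j\le D}a_jy^j$. Lemma 10 in Appendix A.1 collects the elementary facts that we need about this truncation.

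**Theorem 1.** *Every KG policy satisfies $r_n\le n^{-1+C/\log\log n}$.*

### 2.1 A General Regret Bound

We call round $t$ *$\varepsilon$-settled* if
$$V_x\le\varepsilon\Big(\frac{\Delta_t(x)}{|x-\hat x_t|}+\varepsilon\Big)\qquad\text{for all $x$ with }|x-\hat x_t|\ge n^{-2}.\tag{4}$$
This event is $\mathcal F_t$-measurable. A single settled round is enough to control the final regret.

**Lemma 2.** *Let $0<\varepsilon\le1/\log n$. For any policy, let $p$ be the probability that no round $t<n$ is $\varepsilon$-settled. Then*
$$r_n\le C\big(\varepsilon^2\log^2n+n^{-3/2}+\sqrt p\big).$$

The proof is in Appendix A.2. The bound is quadratic in $\varepsilon$ because the regret in a settled round is at most a second difference of the functional $f\mapsto\max f$, which the prior smooths. It remains to find a settled round with $\varepsilon\preceq n^{-1/2}$.

### 2.2 Alignment and Witnesses

We first show that an uncertain slope has a large covariance with some observation.

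**Lemma 3 (Alignment).** *For all $t\le n$ and $x\ne x'$,*
$$c/n\le V\preceq\|g\|_\infty\qquad\text{and}\qquad\sigma_t^2(x)+\sigma_t^2(x')\preceq V\preceq\max\sigma_t^2 .$$

**Proof.** The function $h_0(y)=w(y)(y-x')$ has $h_0[x,x']=w(x)\ge c$ and $\|h_0\|_t^2\le Cn$. By (2), $V\ge c/n$. This allows us to absorb the terms of order $n^{-10}$ below.

Since $\|g\|_{\mathcal H}\le1$, Lemma 10(iii) gives
$$V=g[x,x']\le\|g'\|_\infty\preceq\|g\|_\infty+n^{-10}.$$
Now let $\|h\|_t\le1$, so that $|h|\le\sigma_t$ pointwise. The same argument gives $|h[x,x']|\preceq\max\sigma_t+n^{-10}$, and hence $V\preceq\max\sigma_t^2$.

Finally, let $h_1(y)=(y-x')\,Th(y)$. Multiplication by $y$ increases the $\mathcal H$-norm of $Th$ by a factor of at most $\sqrt{D+1}$, so $\|h_1\|_t\preceq1$. Therefore $|Th(x)|=|h_1[x,x']|\preceq\sqrt V$. The supremum over $h$ gives $\sigma_t(x)\preceq\sqrt V+n^{-10}$. The bound for $x'$ follows by symmetry. ∎

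The maximum in (1) involves all alternatives at once. The next lemma shows that a single alternative accounts for the choice of KG, unless all gaps are large relative to $S_t$.

**Lemma 4.** *Let $\Lambda\ge n^{1/3}$. In each round of a KG policy, at least one of the following holds.*

*(i) $\Lambda S_t(x)\le2\Delta_t(x)+n^{-4}$ for all $x\in\mathcal X$.*

*(ii) There is a point $x\ne\hat x_t$, called a witness, with $|s_t(x,z_t)|\ge cS_t(x)$ and $\Delta_t(x)\le\Lambda|s_t(x,z_t)|$.*

*The constant $c$ does not depend on $\Lambda$.*

The proof is in Appendix A.3. Case (i) will give a settled round directly. In case (ii), the argument depends on the distance between the witness and the leader.

### 2.3 Nearby Witnesses

The following lemma is the main step. It is deterministic and holds for every design.

**Lemma 5.** *For each constant $a>0$ there is a constant $a'$ with the following property. If $t\le n$, $0<|x-x'|\le L^{-a-1}$ and $\|g\|_\infty\le L^a/n$, then $\max\sigma_t^2\le L^{a'}/n$.*

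**Proof.** Write $\lambda=\lambda_t$, $\eta=L^{-a-1}$ and $q(y)=(y-x)(y-x')$. Hidden constants may depend on $a$. By Lemma 3, $V\preceq1/n$. For a polynomial $P$, let $|P|$ be its largest coefficient in absolute value.

*Step 1: the degree resolved by the design.* Let $d_j$ be the minimum of $\|w\pi\|_{L^2(\lambda)}$ over real monic polynomials $\pi$ of degree $j$. Replacing each zero of $\pi$ by the nearest point of $\mathcal X$ does not increase $|\pi(y)|$ for $y\in\mathcal X$. Hence there is a minimizer $\pi_j$ with all zeros in $\mathcal X$. By minimality, the functions $w\pi_j$ are orthogonal in $L^2(\lambda)$. Moreover, $d_0^2\le n/\rho^2$ and $d_{j+1}\le Rd_j$. Define
$$J=\min\{j:d_j^2\le j!\}.$$
Since $d_{D-1}^2\preceq n$ and $(D-1)!\ge n^{20}/D$, we have $J\le D-1$. We claim that
$$\max\sigma_t\preceq(J!)^{-1/2}+n^{-10}.\tag{5}$$

Let $\|h\|_t\le1$ and $Th=wP$. The coefficients of $P$ of order at least $J$ are bounded by $(J!)^{-1/2}$. Write $P=\pi_JQ+P_0$ with $\deg P_0<J$. By Lemma 10(i) and (ii), $\|Q\|_\infty\preceq(J!)^{-1/2}$. Consequently,
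$$\|w\pi_JQ\|_\infty\preceq(J!)^{-1/2},\qquad\|w\pi_JQ\|_{L^2(\lambda)}\le d_J\|Q\|_\infty\preceq1 .$$
As $\|Th\|_t\le2$, it follows that $\|wP_0\|_{L^2(\lambda)}\preceq1$.

Expand $P_0=\sum_{j<J}b_j\pi_j$. Orthogonality gives $|b_j|d_j\preceq1$. For $j<J$, the definition of $J$ gives $d_j\succeq d_{J-1}>\sqrt{(J-1)!}\succeq\sqrt{J!}$. Since $\|\pi_j\|_\infty\le(2R)^j$, we obtain $\|P_0\|_\infty\preceq(J!)^{-1/2}$. Thus $\|h\|_\infty\preceq(J!)^{-1/2}+n^{-10}$, and the supremum over $h$ proves (5).

It remains to show that $J!\succeq n$. We do this by bounding $\int q^2g^2\,d\lambda$ from both sides.

*Step 2: lower bound.* Apply (2) to $h_0(y)=w(y)(y-x')$. This gives
$$c\le\langle g,h_0\rangle_{\mathcal H}+\int gh_0\,d\lambda\le C\sqrt V+\int|g(y)|\,|y-x'|\,d\lambda(y).$$
If $|y-x'|>2\eta$, then $|y-x|>\eta$. Hence $|y-x'|\le2\eta+|q(y)|/\eta$ for all $y$. The mass of $\lambda$ is at most $n/\rho^2$, so the Cauchy–Schwarz inequality yields
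$$c\le C\sqrt V+\frac{2}{\rho^2L}+\frac{\sqrt n}{\rho\eta}\Big(\int q^2g^2\,d\lambda\Big)^{1/2}.$$
The first two terms on the right tend to zero. Therefore
$$\int q^2g^2\,d\lambda\succeq1/n .\tag{6}$$

*Step 3: upper bound.* Write $g=w\sum_ja_jy^j$. By Lemma 10(i) and (iii), $|a_j|\preceq1/n$ for $j\le D$. Thus $q^2\,Tg=wP$ for a polynomial $P$ of degree at most $D+4$ with $|P|\preceq1/n$.

By (2), $\langle g,h\rangle_t=0$ for every $h\in\mathcal H$ that vanishes at $x$ and $x'$. Taking $h=wP$ gives
$$\int q^2g^2\,d\lambda=-\langle g,wP\rangle_{\mathcal H}+\int q^2g\,(g-Tg)\,d\lambda .\tag{7}$$
The last integral is $\preceq n^{-10}$ in absolute value.

Now divide $P=q\pi_JQ+P_0$ with $\deg P_0\le J+1\le D$. Lemma 10(ii) gives $|Q|,|P_0|\preceq1/n$. The function $wq\pi_JQ$ also vanishes at $x$ and $x'$, so
$$|\langle g,wq\pi_JQ\rangle_{\mathcal H}|=\Big|\int g\,wq\pi_JQ\,d\lambda\Big|\le\sqrt V\,d_J\,\|qQ\|_\infty\preceq\frac1n\sqrt{\frac{J!}{n}} .$$
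For the remainder, the formula for the $\mathcal H$-norm gives
$$|\langle g,wP_0\rangle_{\mathcal H}|\le|P_0|\sum_{j\le J+1}j!\,|a_j|\preceq\frac1n\cdot\frac{J!}{n}.$$
Together with (6) and (7), these bounds show that $\sqrt{J!/n}+J!/n\succeq1$. Hence $J!\succeq n$, and (5) completes the proof. ∎

### 2.4 Distant Witnesses

A distant witness need not cause any exploration, because two separated points can be compared by sampling only those two points. We show instead that a close race between accurately known values cannot last long.

Let $m_t=\mathbb E_t[Tf]$. This is a martingale in a space of dimension $D+1$, with
$$m_{t+1}=m_t+Z_te_t,\qquad e_t(y)=\frac{\mathrm{Cov}_t(Tf(y),f(z_t))}{\sqrt{\rho^2+\sigma_t^2(z_t)}} .$$
Fix a constant $a>0$ and let $N=L^a$, $\Lambda\ge1$ and $b=N\Lambda/n$. We call round $t$ a *tie* if there are $x,x'\in\mathcal X$ with
$$\sigma_t^2(x),\,\sigma_t^2(x')\le\frac Nn,\qquad m_t(x),\,m_t(x')\ge\max m_t-b,\qquad|e_t(x)-e_t(x')|\ge\frac1{Nn}.\tag{8}$$
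This event is $\mathcal F_t$-measurable.

**Lemma 6.** *For any policy and any stopping time $\tau_0\le n$, the conditional expectation given $\mathcal F_{\tau_0}$ of the number of ties in $[\tau_0,n)$ is at most $L^{a'}\Lambda\sqrt n$. The constant $a'$ depends on $a$ but not on $\Lambda$.*

We use the following result (Nesterov and Nemirovskii, 1994, Sections 2.3 and 2.5; Güler, 1996; Nesterov, 2004, Theorems 4.1.5 and 4.1.7). Every closed, pointed convex cone $\mathcal K$ with nonempty interior in a space of dimension $d$ has a $\vartheta$-logarithmically homogeneous self-concordant barrier $B$, with $\vartheta\le Cd$. Write $\|h\|_p^2=B''(p)[h,h]$ and $\omega(r)=r-\log(1+r)$. For every interior point $p$:

- **(B1)** $B(rp)=B(p)-\vartheta\log r$ for $r>0$. Moreover, $B'(p)[p]=-\vartheta$, and $B'(p)[h]\le0$ for $h\in\mathcal K$.
- **(B2)** If $\|h\|_p<1$, then $p+h\in\mathcal K$.
- **(B3)** $B(p+h)\ge B(p)+B'(p)[h]+\omega(\|h\|_p)$ whenever $p+h$ is interior.

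**Proof of Lemma 6.** Divide $[\tau_0,n)$ into epochs. An epoch that starts at $\tau$ consists of the rounds $\tau\le t<\tau'$. Here $\tau'$ is the first time at which $\sum_{\tau\le s<\tau'}\log(1+\sigma_s^2(z_s)/\rho^2)>1$, or $n$ if there is no such time. By (3), there are at most $\gamma_n+1$ epochs.

The covariance update gives $\sigma_{s+1}^2\ge\sigma_s^2/(1+\sigma_s^2(z_s)/\rho^2)$ pointwise. Hence $\sigma_\tau^2\le3\sigma_t^2$ throughout the epoch, and the points $x,x'$ of every tie in the epoch lie in the compact set
$$U=\{y:\sigma_\tau^2(y)\le3N/n\}.$$
We condition on $\mathcal F_\tau$, which fixes $U$, and assume that $U$ is nonempty.

Let $\mathcal E$ be the span of $1,w,wy,\dots,wy^D$, restricted to $U$. Let $\mathcal K\subset\mathcal E$ be the cone of nonnegative functions. Its interior consists of the strictly positive functions, and it has a barrier $B$ with $\vartheta\preceq1$. For $m\in\mathcal E$, define the smoothed maximum
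$$\Psi(m)=\min_{v>\max_Um}\ \{v+bB(v-m)\}.$$
The minimum is attained, because $B$ diverges at the boundary and, by (B1), decreases only logarithmically in $v$. Since $B$ is nonincreasing along $\mathcal K$,
$$\Psi(m+e)\le\Psi(m)+\max\nolimits_Ue\qquad(e\in\mathcal E).\tag{9}$$

Let $v$ be the minimizer for $m$ and let $p=v-m$. Optimality gives $bB'(p)[1]=-1$. Applying (B1) to $h=p-\min_Up$ shows that $\min_Up\le b\vartheta$. If $v+v'$ is the minimizer for $m+e$, then (B3) gives
$$\Psi(m+e)\ge\Psi(m)-bB'(p)[e]+b\,\omega(\|v'-e\|_p).\tag{10}$$
Take $m=m_t$ and $e=Z_te_t$. The linear term has conditional mean zero and $\omega\ge0$, so $\Psi(m_t)$ is a submartingale.

Suppose that round $t$ is a tie. Then $p(x),p(x')\le b(\vartheta+1)$ by (8). Applying (B2) to both signs of $h$ shows that $|h(y)|\le\|h\|_p\,p(y)$ on $U$. Therefore
$$\|v'-e\|_p\ge\frac{|e(x)-e(x')|}{2b(\vartheta+1)}\ge\theta|Z_t|,\qquad\theta=\frac1{2Nnb(\vartheta+1)}\le1 .$$
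By (10), the conditional expected increase of $\Psi$ in this round is at least
$$b\,\mathbb E\,\omega(\theta|Z|)\ge cb\theta^2\succeq\frac1{n\Lambda}.$$

On the other hand, (9) and Jensen's inequality bound the expected increase over the whole epoch by $\mathbb E_\tau\max_U(Tf-m_\tau)$. Given $\mathcal F_\tau$, the process $Tf-m_\tau$ is centered Gaussian of rank at most $D+1$. By Lemma 10(iv), its variance on $U$ is $\preceq1/n$. Its expected maximum is at most $\sqrt{D+1}$ times its largest standard deviation, and is therefore $\preceq n^{-1/2}$.

By optional stopping, the expected number of ties in the epoch is $\preceq n\Lambda\cdot n^{-1/2}$. Summing over the epochs proves the lemma. ∎

### 2.5 Regret Bound under the Prior

**Proposition 7.** *There is a constant $K$ such that, for $\varepsilon=L^K/\sqrt n$ and every KG policy, some round $t<n$ is $\varepsilon$-settled with probability at least $1-e^{-L/10}$.*

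**Proof.** Let $\Lambda\ge n^{1/3}$, to be chosen below. Consider a round with
$$\sigma_t^2(z_t)\le L/n\qquad\text{and}\qquad\|\mu_t-m_t\|_\infty\le n^{-2}.\tag{11}$$
We show that it is settled or a tie. No constant in this argument depends on $\Lambda$.

Suppose that case (i) of Lemma 4 holds. For $|x-\hat x_t|\ge n^{-2}$, Lemma 3 gives
$$V_x\preceq\|g_x\|_\infty\le\frac{CS_t(x)}{|x-\hat x_t|}\le\frac C\Lambda\Big(\frac{\Delta_t(x)}{|x-\hat x_t|}+n^{-2}\Big).$$
The round is then $\varepsilon$-settled whenever $\varepsilon\ge\max(L^C/\Lambda,n^{-2})$.

Otherwise there is a witness $x$. The Cauchy–Schwarz inequality and Lemma 3 give
$$c\|g_x\|_\infty\le|g_x(z_t)|\le\sqrt{V_x}\,\sigma_t(z_t)\preceq\sqrt{\|g_x\|_\infty/n}.$$
Hence $\|g_x\|_\infty\le L^{a_0}/n$ for a constant $a_0$.

If $|x-\hat x_t|\le L^{-a_0-1}$, then Lemma 5 gives $\max\sigma_t^2\preceq1/n$. By Lemma 3, $V_y\preceq1/n$ for all $y\ne\hat x_t$. The round is then $\varepsilon$-settled whenever $\varepsilon\ge L^C/\sqrt n$.

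If $|x-\hat x_t|>L^{-a_0-1}$, then Lemma 3 and the definition of a witness give
$$\sigma_t^2(x)+\sigma_t^2(\hat x_t)\preceq\frac1n,\qquad\frac1n\preceq|s_t(x,z_t)|\preceq\frac1n,\qquad\Delta_t(x)\preceq\frac\Lambda n .$$
By Lemma 10(iv), $e_t(x)-e_t(\hat x_t)$ differs from $s_t(x,z_t)$ by $\preceq n^{-10}$. Together with (11), this shows that the pair $x,\hat x_t$ satisfies (8) with $N=L^a$ for a sufficiently large constant $a$.

Take $a'$ from Lemma 6 for this $a$, and set $\Lambda=L^{-a'-1}\sqrt n$, which exceeds $n^{1/3}$. Then choose $K$ large enough for the two settled cases. With these choices, every round that satisfies (11) is $\varepsilon$-settled or a tie.

By (3), the first condition in (11) fails in at most $C\gamma_nn/L<n/2$ rounds. By Lemma 10(iv), the second condition holds in all rounds, except with probability $4e^{-n^7}$. Outside this event, the absence of a settled round implies more than $n/2$ ties.

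After any stopping time, the conditional expected number of remaining ties is at most $n/L$. By Markov's inequality, each further group of $\lceil2n/L\rceil$ ties occurs with conditional probability at most $1/2$. The probability of more than $n/2$ ties is therefore at most $2^{-L/5}$. Finally, $2^{-L/5}+4e^{-n^7}\le e^{-L/10}$. ∎

**Proof of Theorem 1.** Lemma 2 and Proposition 7 give
$$r_n\le C\big(L^{2K}n^{-1}\log^2n+n^{-3/2}+e^{-L/20}\big)\preceq1/n .\qquad∎$$

### 2.6 Regret Bound for Fixed Functions

The failure probability in Proposition 7 is small enough to survive a change of measure. This gives a guarantee when $f$ is not drawn from the prior.

**Theorem 8.** *Every KG policy satisfies $\sup_{\|f\|_{\mathcal H}\le1}r_n(f)\le n^{-1/2+C/\log\log n}$.*

**Proof.** Fix $f$ with $\|f\|_{\mathcal H}\le1$. Let $\mathbb P_f$ be the law of the history under $f$, and let $\mathbb P$ be its law under the prior. Bayes' rule on the span of the functions $k(\cdot,z_s)$, $s<t$, gives
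$$\frac{d\mathbb P}{d\mathbb P_f}\Big|_{\mathcal F_t}=\exp\Big(\tfrac12\|f-\mu_t\|_t^2-\tfrac12\|f\|_{\mathcal H}^2-\tfrac12\sum_{s<t}\log\big(1+\sigma_s^2(z_s)/\rho^2\big)\Big).$$
In particular, $d\mathbb P_f/d\mathbb P\le e^{(1+\gamma_n)/2}$. By Proposition 7, an $\varepsilon$-settled round $\tau<n$ exists except with $\mathbb P_f$-probability $e^{(1+\gamma_n)/2-L/10}\le1/n$.

The displayed ratio is also a $\mathbb P_f$-martingale with mean one. By the maximal inequality, except with probability $1/n$,
$$\|f-\mu_t\|_t^2\le\beta^2:=1+\gamma_n+2\log n\qquad\text{for all }t\le n .$$

Assume that both events hold, and let $\bar\varepsilon=2R\varepsilon$. Let $v(x)=|x-\hat x_\tau|^2V_x$ be the posterior variance of the difference in round $\tau$, with $v(\hat x_\tau)=0$. Then $v(x)\le\bar\varepsilon(\Delta_\tau(x)+\bar\varepsilon)$ for all $x$. This follows from (4) if $|x-\hat x_\tau|\ge n^{-2}$, and from $V_x\le1$ otherwise.

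Posterior variances decrease with time. Hence, for $t\ge\tau$, the error of $\mu_t(x)-\mu_t(\hat x_\tau)$ as an estimate of $f(x)-f(\hat x_\tau)$ is at most
$$\beta\sqrt{v(x)}\le\Delta_\tau(x)/4+E,\qquad E=(\beta^2+1)\bar\varepsilon .$$
The bound for $t=\tau$ gives $\max f-f(\hat x_\tau)\le E$. For $x=\hat x_n$, the bounds for $t=\tau$ and $t=n$ together give
$$0\le\mu_n(x)-\mu_n(\hat x_\tau)\le-\Delta_\tau(x)/2+2E .$$
Thus $\Delta_\tau(\hat x_n)\le4E$, and the bound for $t=n$ yields $f(\hat x_\tau)-f(\hat x_n)\le2E$. The regret is therefore at most $3E\preceq n^{-1/2}$. On the remaining event, which has probability at most $2/n$, it is at most $2$. ∎

## 3 Optimality of the Exponents

Neither exponent can be improved, even by a policy that knows the horizon and plans all of its evaluations.

**Theorem 9.** *For every policy and every recommendation rule, $r_n\ge c/n$ and $\sup_{\|f\|_{\mathcal H}\le1}r_n(f)\ge c/\sqrt n$. In particular, every KG policy satisfies*
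$$\lim_{n\to\infty}\frac{\log r_n}{\log n}=-1,\qquad\lim_{n\to\infty}\frac{\log\sup_{\|f\|_{\mathcal H}\le1}r_n(f)}{\log n}=-\frac12 .$$

The lower bounds use standard two-point arguments, which we give in Appendix B. The second is also a consequence of the sharper bound of Scarlett et al. (2017). The limits then follow from Theorems 1 and 8.

## 4 Discussion

For the squared exponential prior on an interval, looking one step ahead gives the same regret exponent as the Bayes optimal policy. The exploration comes from the kernel: by Lemma 5, a design cannot make the covariances with a local slope as small as $n^{-1+o(1)}$ unless it determines the whole function.

Two questions remain. First, the factor $n^{C/\log\log n}$ comes from comparing norms of polynomials of degree $D$ at a cost of $C^D$. We do not know whether it can be replaced by a power of $\log n$.

Second, Lemma 5 has no direct analogue in the plane. There, $f(y_1,y_2)$ is the sum of $e^{-y_2^2/2}f(y_1,0)$ and an independent process with variance $1-e^{-y_2^2}$. Samples on the line $y_2=0$ can make all covariances with a slope along that line small, while leaving the second process unknown. The rate in higher dimensions therefore depends on whether KG concentrates on such sets.

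## Appendix A. Additional Lemmas and Proofs

### A.1 Polynomials and Truncation

Recall that $|P|$ is the largest coefficient of $P$ in absolute value.

**Lemma 10.** *Let $P$ be a polynomial of degree at most $D+4$, and let $t\le n$.*

*(i) The quantities $|P|$, $\|P\|_\infty$ and $\|wP\|_\infty$ agree up to factors $L^C$. Moreover, $\|(wP)'\|_\infty\preceq\|wP\|_\infty$.*

*(ii) Let $\pi$ be monic of degree $j\le D+4$ with all zeros in $\mathcal X$, and let $P=\pi Q+P_0$ with $\deg P_0<j$. If the coefficients of $P$ of order at least $j$ are bounded by $A$, then $|Q|\preceq A$. Also, $|P_0|\preceq|P|$.*

*(iii) If $\|h\|_{\mathcal H}\le1$, then $\|h-Th\|_\infty\preceq n^{-10}$ and $\|h'\|_\infty\preceq\|h\|_\infty+n^{-10}$. If $\|h\|_t\le1$, then $\|Th\|_t\le2$.*

*(iv) For all $y\in\mathcal X$, $\mathrm{Var}_t\big((f-Tf)(y)\big)\preceq n^{-20}$. Except with probability $4e^{-n^7}$, $\|\mu_t-m_t\|_\infty\le n^{-2}$ for all $t\le n$.*

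**Proof.** (i) Bernstein's growth inequality bounds $P$ on the complex unit circle by $C^D\|P\|_\infty$. Cauchy's estimate then gives $|P|\le C^D\|P\|_\infty$. The other bounds follow by summing over monomials, since $c\le w\le1$ and $|w'|\le1$ on $\mathcal X$.

(ii) The quotient depends only on the terms of $P$ of order at least $j$. The coefficients of the quotient of $y^i$ by $\pi$ are complete homogeneous symmetric polynomials in the zeros of $\pi$. Each has at most $2^i$ terms and is bounded by $(2\max(1,R))^i$. This bounds $Q$, and $P_0=P-\pi Q$ with $|\pi|\le(1+R)^j$.

(iii) For $j\ge1$, the function $wy^j$ and its derivative are bounded by $C^j$ on $\mathcal X$. By the Cauchy–Schwarz inequality, $h-Th$ and its derivative are bounded by $(\sum_{j>D}C^{2j}/j!)^{1/2}\preceq n^{-10}$. Part (i), applied to $Th$, gives the bound on $h'$. The last claim follows from $\|Th\|_{\mathcal H}\le\|h\|_{\mathcal H}$ and $\lambda_t(\mathcal X)\le n/\rho^2$.

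(iv) The posterior variance is at most the prior variance, which is at most $\sum_{j>D}R^{2j}/j!\preceq n^{-20}$. Next, $W=\|f-Tf\|_\infty\le\sum_{j>D}c_j|\zeta_j|$ for weights $c_j\ge0$ with $\sum_jc_j\le n^{-9}$. By Jensen's inequality, $\mathbb Ee^{n^9W}\le\mathbb Ee^{|Z|}\le4$ and
$$\exp\big(n^9\|\mu_t-m_t\|_\infty\big)\le\mathbb E_te^{n^9W}.$$
The maximal inequality for the martingale on the right proves the claim. ∎

### A.2 Proof of Lemma 2

Let $u\in\mathcal H$ be a multiple of $k(\cdot,R+1)$ with $u'\ge1$ on $\mathcal X$. For $\theta>0$, define
$$\Gamma_\theta(f)=\max(f+\theta u)+\max(f-\theta u)-2\max f\ge0 .$$
Let $\ell_\pm$ be the Cameron–Martin densities of the laws of $f\pm\theta u$ with respect to the prior. They satisfy $\mathbb E(\ell_++\ell_--2)^2=4\cosh(\theta^2\|u\|_{\mathcal H}^2)-4$. For $\theta$ bounded by a constant, the Cauchy–Schwarz inequality gives
$$\mathbb E\,\Gamma_\theta(f)=\mathbb E\big[(\ell_++\ell_--2)\max f\big]\le C\theta^2 .\tag{12}$$

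Let $\tau$ be the first $\varepsilon$-settled round, or $n$ if there is none. Let $Y=\max f-f(\hat x_\tau)$. Since $\max\mu_t$ is a submartingale,
$$r_n=\mathbb E[\max f-\max\mu_n]\le\mathbb E[\max f-\max\mu_\tau]=\mathbb EY .$$

Suppose that $\tau<n$ and condition on $\mathcal F_\tau$. Let $\beta^2=10\log n$ and $\theta=2(1+\beta^2/4)\varepsilon$. Consider the points $x=\hat x_\tau+jn^{-2}$ of $\mathcal X$, with $j$ a nonzero integer, and write $d=|x-\hat x_\tau|$. There are at most $2Rn^2$ such points. By (4) and a Gaussian union bound, except with probability $2Rn^{-3}$, all of them satisfy
$$f(x)-f(\hat x_\tau)\le-\Delta_\tau(x)+\beta\sqrt{\varepsilon d\,(\Delta_\tau(x)+\varepsilon d)}\le\theta d/2 .$$

On this event, let $x^*$ be a maximizer of $f$ and let $A=|u(x^*)-u(\hat x_\tau)|\ge|x^*-\hat x_\tau|$. Rounding $x^*$ to the grid in the direction of $\hat x_\tau$ gives
$$Y\le\theta A/2+n^{-2}\|f'\|_\infty .$$
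Evaluating one of the two shifted maxima at $x^*$ and the other at $\hat x_\tau$ gives $\Gamma_\theta(f)\ge\theta A-Y$. Combining the two inequalities,
$$Y\le\Gamma_\theta(f)+2n^{-2}\|f'\|_\infty .$$
This bound holds outside an event of probability at most $p+2Rn^{-3}$. On that event we use $Y\le2\|f\|_\infty$ and the Cauchy–Schwarz inequality. Together with (12), this proves the lemma. ∎

### A.3 Proof of Lemma 4

We drop the index $t$ and write $z=z_t$ and $\kappa=\max_{z'}\mathrm{KG}(z')$. For $r\ge0$, let
$$F(r)=\max_x\big(rS(x)-\Delta(x)\big).$$
This function is convex and nonnegative, with $F(0)=0$. Fix $x$ and choose $z'$ with $|s(x,z')|=S(x)$. Keeping only $x$ and the leader in (1) shows that
$$\kappa\ge\mathbb E\big(ZS(x)-\Delta(x)\big)_+\ge\bar\Phi(r)\big(rS(x)-\Delta(x)\big).$$
Therefore
$$F(r)\le\kappa/\bar\Phi(r).\tag{13}$$

Suppose first that $\alpha\kappa\le8e^{-\Lambda^2/2}$. Since $\Lambda\ge n^{1/3}$, we have $\bar\Phi(\Lambda/2)\ge e^{-\Lambda^2/4}$. Then (13) gives $F(\Lambda/2)\le n^{-4}/2$, which is case (i).

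Now suppose that $\alpha\kappa>8e^{-\Lambda^2/2}$. The constant $c_0=\mathbb E[1/\bar\Phi(|Z|/2)]$ is finite and at least $2$. Let $c=\alpha/(8c_0)$ and
$$\mathcal X_1=\{x:|s(x,z)|\le cS(x)\},\qquad\mathcal X_2=\{x:\Delta(x)>\Lambda|s(x,z)|\}.$$
By the convexity of $F$ and (13),
$$\mathbb E\sup_{x\in\mathcal X_1}\big(Zs(x,z)-\Delta(x)\big)_+\le\mathbb EF(c|Z|)\le2c\,\mathbb EF(|Z|/2)\le2cc_0\kappa=\alpha\kappa/4 .$$
Since $|s|\le2$,
$$\mathbb E\sup_{x\in\mathcal X_2}\big(Zs(x,z)-\Delta(x)\big)_+\le2\,\mathbb E(|Z|-\Lambda)_+\le2e^{-\Lambda^2/2}<\alpha\kappa/4 .$$
If $\mathcal X=\mathcal X_1\cup\mathcal X_2$, then (1) would give $\mathrm{KG}(z)<\alpha\kappa/2$, contrary to the choice of $z$. Hence some $x$ lies in neither set. It differs from the leader, which belongs to $\mathcal X_1$, and so it is a witness. ∎

## Appendix B. Lower Bounds

We prove the two inequalities in Theorem 9, with $u$ and $\Gamma_\theta$ as in Appendix A.2. Let $\hat x$ be any recommendation, and write $Y(h)=\max h-h(\hat x)$.

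**Bayesian regret.** Since $w\in\mathcal H$, every uniform neighborhood of $w$ has positive prior probability. Hence there are constants $p_0,C_0>0$ such that, with probability at least $p_0$, $f$ has a maximizer $x^*\in[-R/2,R/2]$ and $\|f''\|_\infty\le C_0$.

On this event, let $\theta\le C_0R/2$. Evaluating $f+\theta u$ at $x^*+\theta/C_0$ and $f-\theta u$ at $x^*$ gives $\Gamma_\theta(f)\ge\theta^2/(2C_0)$. Moreover,
$$Y(f+\theta u)+Y(f-\theta u)\ge\Gamma_\theta(f).$$
For one of the two signs, the event $Y(f\pm\theta u)\ge\theta^2/(4C_0)$ therefore has probability at least $p_0/2$.

Given the history and $\hat x$, the laws of $f$ and $f\pm\theta u$ have total variation distance at most $\theta\|u\|_n/2\le C\theta\sqrt n$. Choose $\theta=c/\sqrt n$ so that this is at most $p_0/4$. Then $Y(f)\ge\theta^2/(4C_0)$ with probability at least $p_0/4$, and hence $r_n\ge c/n$.

**Worst-case regret.** Let $f_\pm=\pm\theta u$ with $\theta=c/\sqrt n$. For small $c$, both functions lie in the unit ball of $\mathcal H$. The relative entropy between the two laws of the history is at most $2n\theta^2\|u\|_\infty^2/\rho^2$, so their total variation distance is at most $1/2$. For every recommendation,
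$$Y(f_+)+Y(f_-)=\theta\big(u(R)-u(-R)\big)\ge2R\theta .$$
It follows that $r_n(f_+)+r_n(f_-)\ge R\theta$, which proves the claim. ∎
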